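# A Short Proof That Federated Learning Improves Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Chen and Lee (2021) showed that federated training under local fairness constraints can be strictly fairer than every ensemble of locally trained fair classifiers. Their proof goes through ten cases for two clients, and through further cases for more clients. We replace this case analysis with one identity: the signed disparity of the ensemble is an average of values of a single increasing function. This gives their two-client theorem with the same constant, and shows that the constant is attained. For any number of clients, it gives the exact size of the gap and a necessary and sufficient condition for the gap to be positive. It also shows that their sufficient condition for more than two clients is incorrect as stated.

## 1 Introduction

Fair classifiers often have to be learned from data that several parties hold and cannot share. A standard requirement is *demographic parity*, under which two groups receive positive predictions at equal rates. Zeng, Chen and Lee (2021), hereafter ZCL, compared two ways of pursuing this requirement when each client constrains fairness only on its own data.

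**Local Fair Training + Ensemble (LFT+Ensemble).** Each client chooses an unfairness budget and trains its most accurate classifier within that budget. Predictions are then made by a randomly selected local classifier.

**Local Fair Training + FedAvg (LFT+FedAvg).** The clients train one common classifier, which has to respect all of their budgets at once.

**Goal and Main Contributions.** The main theorem of ZCL is their Theorem 3, formalized as Theorem 17 for two clients and Theorem 21 in general. (Statement numbers refer to the arXiv version.) It assumes that the group proportions agree across clients. Under a condition on the feature distributions, it says that LFT+FedAvg reaches perfect fairness, while LFT+Ensemble stays away from it for all budgets. We approach the theorem through a more precise question:

> *Exactly which disparities can the ensemble attain?*

The answer is shorter to prove than the original lower bound. Our contributions are as follows.

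- We show that the attainable signed disparities form an explicit interval, for any number of clients. This proves the main theorem under the weakest possible condition.
- We recover Theorem 17 of ZCL in full by evaluating its hypothesis at one point.
- We give a three-client counterexample to Theorem 21 of ZCL as printed. Its hypothesis does imply a gap once the clients are merged into two blocks, and our proof covers that statement too.

The proofs use no lemma of ZCL. In particular, we derive the local optimal classifiers from scratch.

## 2 Related work

**Model Fairness.** Optimal classifiers under demographic parity are group-wise threshold rules (Corbett-Davies et al., 2017; Menon and Williamson, 2018). Our Lemma 5 is this known fact, in the parametrization of ZCL. Its proof is the classical Neyman–Pearson comparison, which X. Zeng et al. (2022, 2024) applied to fair classification. Grgić-Hlača et al. (2017) used the linearity of acceptance rates to study the fairness of random ensembles.

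**Local and Global Fairness.** When the sensitive attribute is independent of the client, local parity implies global parity. This is the easy half of the theorem, and we keep ZCL's averaging argument for it. Hamman and Dutta (2024) and Wang et al. (2024) study this implication in greater generality.

**Ensembles of Locally Fair Classifiers.** The only earlier proof of the ensemble lower bound that we know is that of ZCL. They solve the local problem in three cases and prove a sign lemma (Lemmas 7 and 9). They then treat five regions of budgets for each of two signs (Lemma 10), and repeat the five regions for merged clients (Lemma 20).

The monotone functions $g_i$ and $g$ below are theirs, as is a four-term expansion of the two-client disparity. For their Gaussian corollary, they also use derivatives to locate the extremes of that expansion at the corners of a small square of budgets. Our step is to group the expansion by classifier. Each budget then appears in a single monotone term, which settles all budgets and any number of clients at once.

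## 3 Fairness ranges of LFT+Ensemble & LFT+FedAvg

This section sets up the two problems and states the results informally. Precise statements and complete proofs are in Sec. A.

**Problem Setting.** Clients are indexed by $i\in[I]=\{0,\dots,I-1\}$ and have weights $w_i>0$ that sum to one. The setting of ZCL is $w_i=1/I$; general weights will let us treat merged clients without extra work.

At client $i$, the sensitive attribute is $\mathrm a\sim\operatorname{Bern}(q)$, with a common $q\in(0,1)$. Given $\mathrm a=a$, the feature $\mathrm x\in\mathbb R$ has an atomless law $\mathcal P_a^{(i)}$. Given these, the label is $\mathrm y\sim\operatorname{Bern}(\eta(\mathrm x))$, where $\eta:\mathbb R\to[0,1]$ is strictly increasing.

A classifier is a measurable map $f:\mathbb R\times\{0,1\}\to[0,1]$, and it predicts $\hat{\mathrm y}\sim\operatorname{Bern}(f(\mathrm x,\mathrm a))$. Write $R_i(f)$ for its error probability at client $i$. Its local mean difference is
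$$
\mathrm{MD}_i(f)=\int f(x,0)\,\mathrm d\mathcal P_0^{(i)}-\int f(x,1)\,\mathrm d\mathcal P_1^{(i)} .
$$
Since $q$ does not depend on the client, the global mean difference is
$$
\mathrm{MD}(f):=\mathbb P(\hat{\mathrm y}=1\mid \mathrm a=0)-\mathbb P(\hat{\mathrm y}=1\mid \mathrm a=1)=\sum_i w_i\,\mathrm{MD}_i(f). \tag{1}
$$
The disparity of $f$ is $\operatorname{Disp}(f)=|\mathrm{MD}(f)|$. We say that $f$ *favors* group 0 if its mean difference is positive, and group 1 if it is negative.

### 3.1 Two budget choices decide the gap

**LFT+Ensemble Optimization.** Given budgets $\boldsymbol\varepsilon\in[0,1]^I$, client $i$ solves
$$
\min_f R_i(f)\quad\text{subject to}\quad|\mathrm{MD}_i(f)|\le\varepsilon_i. \tag{2}
$$
Let $f_i^{\varepsilon_i}$ be the threshold solution described in Sec. A.1. The ensemble is $f^{\rm Ens}_{\boldsymbol\varepsilon}=\sum_i w_i f_i^{\varepsilon_i}$.

Two budget vectors play a special role. In the first, the clients at which the unconstrained optimal classifier favors group 0 use budget $0$, and all other clients use budget $1$. The second is defined in the same way with group 1 in place of group 0. Let $L$ and $U$ be the mean differences of the two resulting ensembles.

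**Lemma 1 ((informal) Exact range of LFT+Ensemble).** *The mean differences attainable by the ensemble are exactly the numbers in $[L,U]$.*

**Corollary 2 (informal).** *Under the two-client hypothesis of ZCL, this interval excludes zero. Its distance from zero equals their constant $\delta$.*

The interval can exclude zero for every number of clients, as the next example shows. It is verified in Sec. A.4.

**Example 1.** Let $I\ge2$, $w_i=1/I$, $q=1/2$ and $\eta(x)=1/(1+e^{-x})$, and let
$$
\mathcal P_0^{(i)}=\mathcal N(-\mu_i,\sigma_i^2),\qquad \mathcal P_1^{(i)}=\mathcal N(\mu_i,\sigma_i^2). \tag{3}
$$
If one client has $(\mu_i,\sigma_i)=(-1,1)$ and all others have $(\mu_i,\sigma_i)=(1,2I+2)$, then $L>0$.

**LFT+FedAvg Optimization.** As in the theorem of ZCL, the federated classifier $f^{\rm Fed}_{\boldsymbol\varepsilon}$ is a solution of
$$
\min_f \sum_i w_iR_i(f)\quad\text{subject to}\quad|\mathrm{MD}_i(f)|\le\varepsilon_i\ \text{ for all } i\in[I]. \tag{4}
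$$

**Theorem 3 ((informal) Exact fairness gain of federated learning).** *LFT+FedAvg can always reach disparity zero. Its least disparity is strictly below that of LFT+Ensemble if and only if $L>0$ or $U<0$.*

### 3.2 Merging clients can create a gap

For $I>2$, ZCL divide the clients into two blocks and impose their two-client hypothesis on the merged blocks. The proof of their Lemma 20 assumes that merging can only enlarge the attainable range of fairness. This assumption is false.

**Proposition 4 ((informal) The partition hypothesis is insufficient).** *There are three Gaussian clients that satisfy the hypothesis of Theorem 21 of ZCL, but whose ensemble attains disparity zero.*

**Remark 1.** No proof of Theorem 21 as printed is therefore possible. Theorem 3 above gives its conclusion on every distribution for which that conclusion is true.

## 4 Conclusions

**Summary.** All clients choose their classifiers from one family of threshold rules, and the global mean difference increases along this family. These two facts determine the fairness range of LFT+Ensemble, and hence its exact gap to LFT+FedAvg.

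**Open questions.** We have compared only the least attainable disparities, under equal group proportions. The questions of ZCL about unequal proportions and about the full accuracy–fairness tradeoff are not addressed here.

## References

S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, and A. Huq. Algorithmic decision making and the cost of fairness. In *KDD*, 2017.

N. Grgić-Hlača, M. B. Zafar, K. P. Gummadi, and A. Weller. On fairness, diversity and randomness in algorithmic decision making. arXiv:1706.10208, 2017.

F. Hamman and S. Dutta. Demystifying local and global fairness trade-offs in federated learning using partial information decomposition. In *ICLR*, 2024. arXiv:2307.11333.

A. K. Menon and R. C. Williamson. The cost of fairness in binary classification. In *Conference on Fairness, Accountability and Transparency*, 2018.

G. Wang, A. Payani, M. Lee, and R. Kompella. Mitigating group bias in federated learning: Beyond local fairness. *TMLR*, 2024. arXiv:2305.09931.

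X. Zeng, E. Dobriban, and G. Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724, 2022.

X. Zeng, K. Jiang, G. Cheng, and E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

Y. Zeng, H. Chen, and K. Lee. Improving fairness via federated learning. arXiv:2110.15545, 2021.

## A Appendix - Formal statements and proofs

Secs. A.1–A.3 contain the whole proof of the main theorem. Sec. A.4 treats the partition hypothesis and the examples.

### A.1 Local training analysis

Put $s(0)=1/(1-q)$ and $s(1)=-1/q$. For $\lambda\in\mathbb R$, define
$$
S_\lambda(x,a)=2\eta(x)-1+\lambda s(a),\qquad h_\lambda=\mathbf 1\{S_\lambda>0\}.
$$
These classifiers do not depend on the client. Their local mean differences are
$$
g_i(\lambda):=\mathrm{MD}_i(h_\lambda)=\mathcal P_0^{(i)}\Big(\eta>\tfrac12-\tfrac{\lambda}{2(1-q)}\Big)-\mathcal P_1^{(i)}\Big(\eta>\tfrac12+\tfrac{\lambda}{2q}\Big).
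$$
Each $g_i$ is nondecreasing, and it is continuous because $\eta(\mathrm x)$ has no atoms. Since $0<\eta<1$, we have $g_i(\pm m)=\pm1$ for $m=\max\{q,1-q\}$.

Like ZCL, whose hypotheses are written in terms of $g_i^{-1}$, we take each $g_i$ to be strictly increasing on $[-m,m]$. This holds, for instance, if $\eta$ maps onto $(0,1)$ and the features have positive densities. Define
$$
r_i=g_i^{-1}(0),\qquad \lambda_i(\varepsilon)=g_i^{-1}\big(\operatorname{sign}(g_i(0))\min\{\varepsilon,|g_i(0)|\}\big). \tag{5}
$$

**Lemma 5.** *The classifier $h_{\lambda_i(\varepsilon)}$ solves problem (2) with budget $\varepsilon$. Every other solution agrees with it almost surely at client $i$.*

*Proof.* Write $\lambda=\lambda_i(\varepsilon)$. By (5), $h_\lambda$ is feasible. If $\lambda\ne0$, then $g_i(\lambda)=\operatorname{sign}(g_i(0))\,\varepsilon$ and the sign of $\lambda$ is opposite to that of $g_i(0)$. Hence $\lambda g_i(\lambda)=-|\lambda|\varepsilon$, which also holds when $\lambda=0$.

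Let $\mathbb E_i$ denote expectation at client $i$. We have $R_i(f)=\mathbb E_i[\eta]-\mathbb E_i[(2\eta-1)f]$ and $\mathrm{MD}_i(f)=\mathbb E_i[s(\mathrm a)f]$, so
$$
R_i(f)-R_i(h_\lambda)=\mathbb E_i\big[(h_\lambda-f)S_\lambda\big]+\big(\lambda\,\mathrm{MD}_i(f)+|\lambda|\varepsilon\big).
$$
The integrand is nonnegative by the definition of $h_\lambda$. The last term is nonnegative for every feasible $f$. Since $S_\lambda\neq0$ almost surely, equality of the risks forces $f=h_\lambda$ almost surely. ∎

Following ZCL, we use the representative $f_i^{\varepsilon}=h_{\lambda_i(\varepsilon)}$. When all feature densities are positive, the choice of representative has no effect.

### A.2 LFT+Ensemble analysis

Let $g=\sum_i w_ig_i$. This function is continuous and nondecreasing, and (1) gives $g(\lambda)=\mathrm{MD}(h_\lambda)$.

**Lemma 6 (Formal version of Lemma 1).** *Let*
$$
L=\sum_i w_i\,g(\min\{0,r_i\}),\qquad U=\sum_i w_i\,g(\max\{0,r_i\}).
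$$
*Then $\{\mathrm{MD}(f^{\rm Ens}_{\boldsymbol\varepsilon}):\boldsymbol\varepsilon\in[0,1]^I\}=[L,U]$.*

*Proof.* Since $\mathrm{MD}$ is linear,
$$
\boxed{\ \mathrm{MD}(f^{\rm Ens}_{\boldsymbol\varepsilon})=\sum_i w_i\,g\big(\lambda_i(\varepsilon_i)\big).\ } \tag{6}
$$
As $\varepsilon_i$ runs over $[0,1]$, the argument of $g_i^{-1}$ in (5) runs over the segment from $0$ to $g_i(0)$. Thus $\lambda_i(\varepsilon_i)$ runs over the segment from $r_i$ to $0$. The image of this segment under $g$ is $[g(\min\{0,r_i\}),\,g(\max\{0,r_i\})]$. The budgets vary independently, so the weighted sum (6) runs over $[L,U]$. ∎

We now state the hypothesis of ZCL. Let $I=2$, $c=\min\{|g_0(0)|,|g_1(0)|\}$ and $\tau_i=\operatorname{sign}(g_i(0))$. On $[0,c]^2$, define
$$
\psi(\varepsilon_0,\varepsilon_1)=w_0^2\tau_0\varepsilon_0+w_1^2\tau_1\varepsilon_1+w_0w_1\Big[g_0\big(g_1^{-1}(\tau_1\varepsilon_1)\big)+g_1\big(g_0^{-1}(\tau_0\varepsilon_0)\big)\Big].
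$$
This is (6) written out, so $\psi(\boldsymbol\varepsilon)=\mathrm{MD}(f^{\rm Ens}_{\boldsymbol\varepsilon})$ on that square. The hypothesis is
$$
g_0(0)g_1(0)<0,\qquad \psi(\boldsymbol\varepsilon)\,\big(g_0(0)+g_1(0)\big)>0\ \text{ for all }\boldsymbol\varepsilon\in[0,c]^2. \tag{H}
$$
For $w_0=w_1=1/2$, this is exactly the condition in their Lemma 10 and Theorem 17.

**Corollary 7 (Formal version of Corollary 2).** *Under (H),*
$$
\min_{\boldsymbol\varepsilon\in[0,1]^2}\operatorname{Disp}(f^{\rm Ens}_{\boldsymbol\varepsilon})=\delta:=\min_{[0,c]^2}|\psi|>0 .
$$

*Proof.* Number the clients so that $c=|g_0(0)|$. Then $\psi(c,0)=w_0g(0)+w_1g(r_1)$, and by (H) this number has the sign of $g_1(0)$.

If $g_1(0)>0$, then $r_1<0<r_0$, so $\psi(c,0)=L>0$. Otherwise $r_0<0<r_1$, so $\psi(c,0)=U<0$. By Lemma 6, the least disparity is $|\psi(c,0)|>0$. It is attained in $[0,c]^2$, so it equals $\delta$. ∎

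### A.3 LFT+FedAvg analysis

Problem (4) has a solution for all budgets. Indeed, constant classifiers are feasible. With respect to the global law of $(\mathrm x,\mathrm a)$, the set $\{0\le f\le1\}$ is weakly compact in $L^2$, and each $R_i$ and $\mathrm{MD}_i$ is weakly continuous.

**Theorem 8 (Formal version of Theorem 3).** *For any number of clients, $\operatorname{Disp}(f^{\rm Fed}_{\boldsymbol\varepsilon})\le\sum_i w_i\varepsilon_i\le\max_i\varepsilon_i$. Moreover,*
$$
\min_{\boldsymbol\varepsilon\in[0,1]^I}\operatorname{Disp}(f^{\rm Ens}_{\boldsymbol\varepsilon})=\max\{L,-U,0\},\qquad
\min_{\boldsymbol\varepsilon\in[0,1]^I}\operatorname{Disp}(f^{\rm Fed}_{\boldsymbol\varepsilon})=0 .
$$
*The first minimum exceeds the second if and only if $L>0$ or $U<0$. In particular, for two clients satisfying (H), it exceeds the second by exactly $\delta>0$.*

*Proof.* The bound on the federated classifier follows from (1) and the constraints in (4). At $\boldsymbol\varepsilon=\mathbf 0$ it gives disparity zero. By Lemma 6, the least disparity of the ensemble is the distance from $0$ to $[L,U]$. The last assertion is Corollary 7. ∎

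### A.4 The partition hypothesis for multiple clients

Partition the clients into two nonempty blocks. Replace each block by one client, with the block's total weight and its mixture distribution. The hypothesis of Lemma 20 and Theorem 21 of ZCL is that (H) holds for some such merged pair.

Corollary 7 allows unequal weights, so it proves their bound, with their constant, for the ensemble of the two merged clients. This is the classifier that their case analysis examines.

Merging leaves $g$ unchanged, but it replaces each $r_i$ by the root belonging to its block. If the clients within each block share a root, then $L$ and $U$ are unchanged, and the bound holds for the original ensemble as well. In general it does not.

For the computations, take $w_i=1/I$, $q=1/2$, the logistic function $\eta$, and the laws (3). Use the increasing parameter $t=\eta^{-1}(\frac12+\lambda)$, which vanishes at $\lambda=0$. The rule $h_\lambda$ accepts group 0 when $x>-t$ and group 1 when $x>t$. Therefore
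$$
g_i(\lambda)=\gamma_i(t):=G\Big(\frac{t-\mu_i}{\sigma_i}\Big),\qquad G=2\Phi-1,
$$
where $\Phi$ is the standard normal distribution function. The root $r_i$ corresponds to $t=\mu_i$. Put $\Gamma=\sum_i\gamma_i$, so that $g(\lambda)=\Gamma(t)/I$. The function $G$ is odd and increasing, and it satisfies
$$
|G(u)|\le|u|,\qquad 0.68<G(1)<0.69,\qquad G(3)>0.99 .
$$

**Proposition 9 (Formal version of Proposition 4).** *In this family, let $I=3$ and*
$$
(\mu_0,\sigma_0)=(1,100),\qquad(\mu_1,\sigma_1)=(-1,1),\qquad(\mu_2,\sigma_2)=(-4,100).
$$
*The pair obtained from the blocks $\{0\}$ and $\{1,2\}$ satisfies (H). Nevertheless, the three-client ensemble has $\min_{\boldsymbol\varepsilon}\operatorname{Disp}(f^{\rm Ens}_{\boldsymbol\varepsilon})=0$.*

*Proof.* On $[-4,0]$ we have $-0.05\le\gamma_0<0\le\gamma_2\le0.04$.

The merged clients have weights $1/3$ and $2/3$, and mean differences $\gamma_0$ and $(\gamma_1+\gamma_2)/2$. At $t=0$, the first lies in $[-0.05,0)$ and the second exceeds $0.34$. Their product is thus negative and their sum is positive. Their roots are $1$ and some $t^*\in[-4,-1]$. The lower endpoint $\widetilde L$ for the merged pair satisfies
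$$
9\widetilde L=\Gamma(0)+2\Gamma(t^*)=\Gamma(0)+2\gamma_0(t^*)\ge0.68-3(0.05)>0 .
$$
By Lemma 6, $\psi\ge\widetilde L>0$ for this pair, so (H) holds.

For the three original clients, however,
$$
9L=\Gamma(0)+\Gamma(-1)+\Gamma(-4)\le G(1)+G(0)-G(3)+3(0.04)<0,
$$
while $U\ge g(0)>0$. By Lemma 6, some budgets give mean difference zero. ∎

*Verification of Example 1.* Let $\sigma=2I+2$. One root is at $t=-1$ and the others are at $t=1$. Hence
$$
\begin{aligned}
I^2L&=(I-1)\Gamma(0)+\Gamma(-1)\\
&=(I-1)\big[G(1)-(I-1)G(1/\sigma)-G(2/\sigma)\big]\\
&\ge(I-1)\Big(0.68-\frac{I+1}{\sigma}\Big)=0.18\,(I-1)>0. \qquad ∎
\end{aligned}
$$
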